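# Diminishing Returns in Crowd Access Paths: Balance Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing budgets are commonly planned on the premise that each further vote from a group is worth no more than the previous one. Nushi et al. (2015) state this as a theorem for the information gain of their Access Path Model. We show that it can fail, and we determine exactly which access paths guarantee it. Suppose that the workers of a path share a symmetric error rate. For a binary task, an informative path with miss rate $\delta_+$ and false alarm rate $\delta_-$ has diminishing returns for all priors and all worker error rates if and only if
$$(\delta_+-\delta_-)^2\le 2\min\{\delta_+(1-\delta_+),\ \delta_-(1-\delta_-)\}.$$
The criterion extends to tasks with any number of outcomes. Greedy optimization has a constant-factor guarantee on paths that satisfy it and can be arbitrarily poor otherwise. We also find the exact range of priors for which the mean squared error of a bit is always convex in the number of its noisy copies.

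## Introduction

Workers who consult the same source tend to make the same mistakes. The **Access Path Model** (APM) of Nushi et al. (2015) describes this with one latent variable per group, or *access path*. The latent variable is a noisy version of the true answer, and each vote is a noisy version of the latent variable. A requester distributes a budget over the paths so as to maximize the information gain about the answer.

The guarantees for this optimization rest on the claim that information gain is submodular in every APM (Nushi et al. 2015, Theorem 1). Their argument is correct for votes on different paths. For votes on one path, their Lemma 1 compares the gain from $j$ to $l$ votes with the gain from $j'>j$ to the same $l$. This establishes monotonicity, but it does not compare the values of two consecutive votes. We therefore ask: *which access paths have diminishing returns?*

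**Example 1.** *A clinic wants to know whether a photographed mole needs a biopsy. It can ask three groups. Each group follows its own guideline, with the error rates in Table 1, and each member occasionally misapplies it.*

| Access path | Miss rate | False alarm rate | Diminishing returns guaranteed |
|---|---|---|---|
| Dermatologists | 10% | 10% | yes |
| Nurses | 10% | 40% | yes |
| Checklist users | 1% | 20% | no |

*Table 1: The paths of Example 1, classified by Theorem 1.*

The checklist is more accurate than the nurses' guideline on both counts. Yet it is the only path on which a second vote can be worth more than the first. What matters is how well the two error rates of a path are balanced.

### Contributions

Diminishing returns are known when the votes are independent given the answer (Krause and Guestrin 2005). Access paths were introduced to drop this assumption. For a noisy symmetric path and a uniform binary answer, $n$ votes are known to be worth at most $n$ times one vote (Evans et al. 2000), which is weaker than diminishing returns. Our results are as follows.

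- **An exact criterion.** We characterize the paths with diminishing returns by one quadratic inequality (Theorem 1). To our knowledge, the positive direction had no valid proof even for symmetric noisy paths.
- **Necessity of the worker model.** If worker errors may be asymmetric, or may differ between identified workers, every informative path with non-degenerate probabilities has a counterexample (Theorem 2).
- **Optimization and estimation.** We restore the greedy guarantee for balanced paths and refute it in general (Theorem 3). We also obtain a sharp convexity threshold for the mean squared error (Corollary 1). Its Gaussian limit proves one part of a conjecture of Caltagirone, Lelarge, and Miolane (2016).

## Problem Statement

The task is a random variable $Y$ with finitely many outcomes. The path variables $Z_1,\dots,Z_N\in\{-1,+1\}$ are independent given $Y$. They are binary, as in Equation 4 of Nushi et al. (2015). Each vote $X_{ij}\in\{-1,+1\}$ is generated from $Z_i$ with independent noise.

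A path $Z$ is specified by its **biases** $x_y=\mathbb E[Z\mid Y=y]$. Its workers are **symmetric** if each of them flips $Z$ with a probability that does not depend on $Z$. Their parameters are **shared** if they all have the same conditional probability table. For instance, anonymous workers drawn independently from a pool of symmetric workers share the average error rate of the pool.

For a set $A$ of votes, let $\mathrm{IG}(A)=I(Y;A)$, with natural logarithms. This function is submodular if and only if
$$\Delta(A;v,w):=\mathrm{IG}(A\cup\{v\})+\mathrm{IG}(A\cup\{w\})-\mathrm{IG}(A)-\mathrm{IG}(A\cup\{v,w\})\ge0$$
for all $A$ and all distinct votes $v,w\notin A$.

**Problem 1 (Diminishing Returns).** *A path has diminishing returns for a class of workers if IG is submodular on its votes for every prior on $Y$ and all worker parameters in the class. Determine these paths from their biases.*

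We quantify over priors because evidence from other paths changes the prior that a given path faces. The chain rule gives
$$\Delta(A;v,w)=I(v;w\mid A)-I(v;w\mid A,Y).\tag{1}$$
If $v$ and $w$ lie on different paths, the last term vanishes and $\Delta\ge0$. If they lie on the same path, condition on the votes of $A$ from all other paths. This changes the distribution of $Y$, but not the distribution of the path and its votes given $Y$. Hence **if every path has diminishing returns, IG is submodular on the whole model**.

## Balanced Access Paths

### The criterion

We call a path **balanced** if
$$(a+x)^2+2x^2\le2\tag{2}$$
for every ordered pair $(a,x)$ of distinct values among its biases.

**Theorem 1.** *For workers with a shared symmetric error rate, an access path has diminishing returns if and only if it is balanced. On an unbalanced path, there are a prior and a worker error rate for which the second vote gains strictly more than the first.*

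For a binary task the biases are $1-2\delta_+$ and $2\delta_--1$, and (2) becomes the inequality in the abstract. A miss rate of 10%, for example, is compatible with every false alarm rate from 0.5% to 52%. For a task with many outcomes, any path that reports a yes/no attribute of $Y$ with symmetric noise is balanced.

To explain the proof, suppose that $A,v,w$ lie on one path. Let $r(x)$ be the value of $I(v;w\mid A)$ when $\mathbb EZ=x$. By (1), $\Delta\ge0$ is the Jensen inequality
$$\mathbb E\,r(x_Y)\le r(\mathbb E\,x_Y).\tag{3}$$
For shared parameters and $|A|=n$ we write $r_n$. This function is generally not concave.

*Sketch of Theorem 1.* As the workers approach random guessing, a multiple of $r_0$ converges to $\varphi(x)=(1-x^2)^2$. Condition (2) says that $\varphi(a)$ does not exceed the tangent to $\varphi$ at $x$, which gives necessity.

For sufficiency we show that this limit is the worst case over all $n$ and all worker error rates. We decompose the binomial weights of the vote tally into symmetric windows. For wide windows, a telescoping bound gives concavity on the relevant interval. For narrow windows, we compare derivatives with those of $\varphi$. The full proofs of all results are in the appendix. ∎

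### Alternative worker models

The APM also allows asymmetric tables and individual parameters. Neither can be admitted in Theorem 1.

**Theorem 2.** *(i) For workers with an arbitrary shared table, a path has diminishing returns if and only if its biases are all equal or all lie in $\{-1,+1\}$.*

*(ii) For symmetric workers with individual error rates, no path with two distinct biases in $(-1,1)$ has diminishing returns.*

*Sketch of Theorem 2.* For (i), we use workers who rarely vote $+1$ and are never wrong about $Z$ when they do. For (ii), we use one very accurate worker followed by two very weak ones. ∎

### Mean squared error

Applying Theorem 1 to nearby biases gives a statement about a single bit.

**Corollary 1.** *Let $X_1,X_2,\dots$ be copies of a bit $Z\in\{-1,+1\}$, each flipped independently with probability $p$. The sequence $\mathbb E\operatorname{Var}(Z\mid X_1,\dots,X_n)$, $n\ge0$, is convex for every $p$ if and only if*
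$$\Big|\Pr(Z=1)-\tfrac12\Big|\le\frac1{2\sqrt3}.$$
*For these priors, $\mathrm{mmse}(t)=\mathbb E\operatorname{Var}(Z\mid\sqrt t\,Z+\xi)$ is also convex in $t\ge0$, where $\xi$ is an independent standard Gaussian.*

There is little slack even for a uniform bit. After one, two and three votes, the errors are $4p$, $2p$ and $0$, up to $O(p^2)$. The second and third votes thus have the same value to first order.

## Crowd Access Optimization

A vote on path $i$ costs $c_i$, and the budget is $B$. GREEDY repeatedly buys an affordable vote with the largest marginal information gain per unit cost. We assume exact evaluation of the gains and put $\gamma=\max_i c_i/B<1$.

**Theorem 3.** *Suppose that the workers of each path share a symmetric error rate.*

*(i) If all paths are balanced, GREEDY attains at least $1-e^{-(1-\gamma)}$ times the optimal information gain.*

*(ii) Without balance, its approximation ratio can be arbitrarily close to zero, even with a uniform binary task and two paths of unit cost.*

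*Sketch of Theorem 3.* Part (i) combines Theorem 1 with the greedy analysis of Nushi et al. (2015). In part (ii), one path occasionally holds conclusive evidence, which only several votes together can detect. GREEDY never buys the first of them. ∎

### Discussion

Balance can be checked directly on the learned table of $Z_i$ given $Y$, before any plan is computed. The resulting certificate stays valid when the prior, the costs or the shared worker error rates change. An unbalanced path may still have diminishing returns for particular parameter values, but it has no such uniform guarantee.

## Related Work

**Submodularity of information.** The model and the argument for votes on different paths are due to Nushi et al. (2015), building on Krause and Guestrin (2005). Information about the directly observed variable, here $Z$, is concave in the number of observations; see Rameshwar and Weinberger (2024). Kireeva and Mourrat (2023) and Gorle and Weissman (2026) express its curvature through conditional mutual information, as we do in (1). In their setting the last term of (1) is zero. That shared errors can destroy submodularity is also noted in *Unified Weakly Modular Function Guarantees* (2026, Appendix F.4), which gives curvature bounds based on the noise covariance.

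**Broadcasting on trees.** Evans et al. (2000) prove subadditivity of information for symmetric binary trees. Abbe and Boix-Adserà (2019) study the $\chi^2$ analogue beyond trees. For a uniform bit, the Gaussian statement of Corollary 1 is known (Deshpande, Abbe, and Montanari 2017).

The constant $\frac12-\frac1{2\sqrt3}$ is known from a small-signal expansion in asymmetric community detection. Caltagirone, Lelarge, and Miolane (2016) study a map that in our notation, with $x=\mathbb EZ$, is
$$G(\mu)=\frac{4\lambda\,\big(1-x^2-\mathrm{mmse}(\mu/4)\big)}{(1-x^2)^2}.$$
Their Conjecture 6(ii) asserts that, for the priors of Corollary 1, the threshold for a positive fixed point is $\lambda=1$. This follows from the corollary, since $G$ is then concave and bounded, with $G(0)=0$ and $G'(0)=\lambda$. We do not know whether it has been settled by other means.

**Value of information.** Increasing returns for other objectives go back to Radner and Stiglitz (1984). Moscarini and Smith (2002) and Frazier and Powell (2010) obtain decreasing marginal values for sufficiently large samples. Theorem 1 applies to every sample size.

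## Conclusion

With a shared symmetric worker error rate, the access paths that guarantee diminishing returns are exactly the balanced ones. If a path can violate diminishing returns at all, it can already do so at the second vote. Our proof uses binary latent variables and binary votes. The corresponding criteria for larger alphabets remain open.

## Appendix A. Proof of Theorem 1

By continuity and by flipping all votes, we may assume that the worker error rate satisfies $0<p<\frac12$. Throughout, $\varphi(x)=(1-x^2)^2$. Expanding gives
$$\varphi(x)+\varphi'(x)(a-x)-\varphi(a)=(a-x)^2\big(2-2x^2-(a+x)^2\big).\tag{4}$$

**Coordinates.** Put $h=\frac12\log\frac{1-p}{p}$ and $C=\cosh h$, and write a bias in $(-1,1)$ as $x=\tanh u$. For a smooth function $f$ on $\mathbb R$, define
$$(Mf)(u)=\frac{f(u+h)+f(u-h)}{2C},\qquad \langle f\rangle(x)=\frac{f(u)}{\cosh u}.$$
Then $M\cosh=\cosh$. Since $d/dx=\cosh^2u\;d/du$, we have
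$$\langle f\rangle''(x)=\cosh^3u\,\big(f''(u)-f(u)\big).\tag{5}$$

When $\mathbb EZ=\tanh u$, a given sequence of $n$ votes with sum $s$ has probability
$$\frac{\cosh(u+sh)}{(2C)^n\cosh u},$$
and it leaves the posterior bias $\tanh(u+sh)$. Thus $\langle M^nf\rangle(x)$ is the expectation of $\langle f\rangle$ at the posterior bias after $n$ votes.

Let $L(u)=\cosh u\,\log\cosh u$. The entropy of $n$ votes is
$$H_n(x)=n\log(2C)+\log\cosh u-\langle M^nL\rangle(x).$$
As $r_n=2H_{n+1}-H_n-H_{n+2}$, we obtain
$$r_n=\langle M^n\psi\rangle,\qquad\text{where }\psi=(1-M)^2L.\tag{6}$$
The function $r_n$ is even, smooth on $(-1,1)$ and continuous on $[-1,1]$, with $r_n(\pm1)=0$.

**Two formulas for $\psi$.** Write $\kappa_j=\cosh(u+jh)$. We have $\kappa_{-1}+\kappa_1=2C\kappa_0$ and $\kappa_{-1}\kappa_1=\kappa_0^2+\sinh^2h$. Therefore
$$d(u):=\big((1-M)\operatorname{sech}\big)(u)=\frac{\sinh^2h}{\kappa_{-1}\kappa_0\kappa_1}.\tag{7}$$
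This function is positive, even and decreasing on $[0,\infty)$. From $L''-L=2\cosh-\operatorname{sech}$ we get the first formula,
$$\psi-\psi''=(1-M)d.\tag{8}$$

Integration by parts gives, for every smooth $f$,
$$\big((M-1)f\big)(u)=\frac1{2C}\int_{-h}^h\sinh(h-|t|)\,(f''-f)(u+t)\,dt.\tag{9}$$
The function $f=(M-1)L$ satisfies $f''-f=d$. This yields the second formula,
$$\psi(u)=\frac1{2C}\int_{-h}^h\sinh(h-|t|)\,d(u+t)\,dt.\tag{10}$$

**Windows.** For $m\ge0$, let
$$W_m=\{-m,-m+2,\dots,m\},\qquad \Psi_m(u)=\sum_{s\in W_m}\psi(u+sh).$$
With $\binom n{-1}=0$, we have
$$M^n\psi=(2C)^{-n}\sum_{0\le j\le n/2}\left(\binom nj-\binom n{j-1}\right)\Psi_{n-2j},\tag{11}$$
and all coefficients are nonnegative. This is the count underlying the symmetric chain decomposition of the cube (de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk 1951).

The first lemma handles wide windows.

**Lemma 1.** *The function $\langle\Psi_m\rangle$ is concave on $|x|\le\tanh((m+1)h)$.*

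*Proof of Lemma 1.* By (7),
$$d(u+h)\frac{\kappa_2}{\kappa_0}+d(u-h)\frac{\kappa_{-2}}{\kappa_0}
=\frac{\sinh^2h}{\kappa_0^2}\left(\frac1{\kappa_1}+\frac1{\kappa_{-1}}\right)=2C\,d(u).$$
Put $z_\pm=\pm\tanh h\,\tanh(u\pm h)\in(-1,1)$. The addition formula for $\cosh$ gives
$$\frac{\kappa_{\pm2}}{\kappa_0}=\frac{1+z_\pm}{1-z_\pm}\ge1+2z_\pm.$$
Combining the two displays yields
$$\big((1-M)d\big)(u)\ge V(u+h)-V(u-h),\qquad V(u)=\frac{\tanh h}{C}\,\tanh u\;d(u).$$
Sum this at the points $u+sh$ for $s\in W_m$. The right side telescopes, so by (8),
$$\Psi_m(u)-\Psi_m''(u)\ge V\big(u+(m+1)h\big)-V\big(u-(m+1)h\big).$$
The function $V$ has the sign of its argument. Hence the right side is nonnegative for $|u|\le(m+1)h$, and (5) gives concavity. ∎

The second lemma handles the components of narrow windows.

**Lemma 2.** *Let $b\ge0$, $\tau=\tanh b$ and $D_b(u)=d(u+b)+d(u-b)$. Suppose that $\tau<x<1$, that $|a|\le x$, and that (2) holds. Then*
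$$\langle D_b\rangle(a)\le\langle D_b\rangle(x)+\langle D_b\rangle'(x)(a-x).$$

*Proof of Lemma 2.* Let $Q_b(u)=\operatorname{sech}(u+b)+\operatorname{sech}(u-b)$. Then
$$D_b=Q_b-\frac{Q_{b+h}+Q_{b-h}}{2C},\qquad
\langle Q_b\rangle(z)=2\cosh b\,\frac{(1-\tau^2)(1-z^2)}{1-\tau^2z^2}.$$
Define $k(t,z)=\big(\frac{1-t^2}{1-t^2z^2}\big)^2$. Differentiation gives
$$\langle Q_b\rangle'(z)=-4z\cosh b\;k(\tau,z),\qquad
\partial_tk(t,z)=-\frac{4t(1-t^2)(1-z^2)}{(1-t^2z^2)^3}.$$

Put $\tau_\pm=|\tanh(b\pm h)|$ and $w_\pm=\cosh(b\pm h)/(2C)$, so that $w_++w_-=\cosh b$. Using $\varphi'(z)=-4z(1-z^2)$, we find
$$\langle D_b\rangle'(z)=-4z\sum_\pm w_\pm\big(k(\tau,z)-k(\tau_\pm,z)\big)=\varphi'(z)F(z),$$
where, with oriented integrals,
$$F(z)=4\sum_\pm w_\pm\int_\tau^{\tau_\pm}\frac{t(1-t^2)}{(1-t^2z^2)^3}\,dt.$$
We need two properties of $F$.

i) *The function $(1-\tau^2z^2)^3F(z)$ is nondecreasing on $[0,1)$.* The ratio $(1-\tau^2z^2)/(1-t^2z^2)$ increases with $z$ when $t>\tau$ and decreases when $0\le t<\tau$. In the latter case the integral is negatively oriented, so both cases contribute nondecreasing functions.

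ii) *$F(x)\ge0$.* For $u>b$, the positive functions $d(u+b)$, $d(u-b)$ and $\operatorname{sech}u$ all decrease. Thus $\langle D_b\rangle'(x)\le0$, while $\varphi'(x)<0$.

For $0\le z\le x$, these properties give
$$F(z)\le\left(\frac{1-\tau^2x^2}{1-\tau^2z^2}\right)^3F(x)\le F(x).$$
Since $\langle D_b\rangle$ and $\varphi$ are even,
$$\begin{aligned}
\langle D_b\rangle(a)-\langle D_b\rangle(x)&=\int_{|a|}^xF(z)\,\big(-\varphi'(z)\big)\,dz\\
&\le F(x)\big(\varphi(a)-\varphi(x)\big)\\
&\le F(x)\varphi'(x)(a-x)=\langle D_b\rangle'(x)(a-x).
\end{aligned}$$
The second inequality uses (2), (4) and $F(x)\ge0$. ∎

Together, the two lemmas cover every window.

**Lemma 3.** *If $|a|\le x<1$ and (2) holds, then for every $n\ge0$,*
$$r_n(a)\le r_n(x)+r_n'(x)(a-x).$$
*In particular, $r_n$ is nonincreasing on $[0,1]$.*

*Proof of Lemma 3.* By (6) and (11), it suffices to prove the inequality for each $\langle\Psi_m\rangle$.

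**Case i)** $x\le\tanh((m+1)h)$. Both $a$ and $x$ lie in the interval of concavity from Lemma 1.

**Case ii)** $x>\tanh((m+1)h)$. By (10) and the symmetry $(s,t)\mapsto(-s,-t)$,
$$\Psi_m=\frac1{4C}\sum_{s\in W_m}\int_{-h}^h\sinh(h-|t|)\,D_{|sh+t|}\,dt.$$
The weights are nonnegative and $|sh+t|\le(m+1)h$, so Lemma 2 applies to every term.

Finally, the pair $(-x,x)$ always satisfies (2). As $r_n$ is even, the inequality for this pair gives $r_n'(x)\le0$ for $0<x<1$. ∎

*Proof of Theorem 1.*

**Sufficiency.** Let $\alpha<\beta$ be two biases of a balanced path. We claim that on $[\alpha,\beta]$ the function $r_n$ is at least its chord.

Otherwise, $r_n$ minus the chord has a negative minimum at an interior point $x$. The tangent at $x$ is then parallel to the chord and strictly below $r_n$ at both endpoints. Both $r_n$ and condition (2) are invariant under a change of sign, so we may assume $x\ge0$. There are two possibilities.

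- If $\alpha<-x$, evenness and monotonicity give $r_n(\alpha)\le r_n(x)\le r_n(x)+r_n'(x)(\alpha-x)$.
- If $\alpha\ge-x$, then $|\alpha|\le x$ and $(\alpha+x)^2+2x^2\le(\alpha+\beta)^2+2\beta^2\le2$. Lemma 3 gives the same bound on $r_n(\alpha)$.

Both contradict the position of the tangent, which proves the claim.

A finitely supported distribution on the line is a mixture of distributions with the same mean, each supported on at most two of its points. Applying the claim to these components of the law of $x_Y$ proves (3) for every prior and every $n$.

**Necessity.** By (7) and (10),
$$\lim_{h\to0}h^{-4}r_0(x)=\tfrac12\varphi(x).\tag{12}$$
This also holds at $x=\pm1$, where both sides vanish.

Suppose that distinct biases $a,x$ violate (2). Give the corresponding outcomes the prior probabilities $\varepsilon$ and $1-\varepsilon$. Then
$$\mathbb E\varphi(x_Y)-\varphi(\mathbb Ex_Y)=\varepsilon\big(\varphi(a)-\varphi(x)-\varphi'(x)(a-x)\big)+O(\varepsilon^2).\tag{13}$$
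By (4), this is positive for small $\varepsilon$. Fix such an $\varepsilon$. By (12), inequality (3) fails strictly for $n=0$ and small $h$, so the second vote gains more than the first. By continuity, the prior can also be chosen with full support. ∎

## Appendix B. Proof of Theorem 2

**Part (i).** If all biases are equal, (3) is an equality. If they all lie in $\{-1,+1\}$, its left side is zero and its right side is nonnegative.

In every other case, $\Pr(Z=1\mid Y=y)$ takes two values $a<b$ with $(a,b)\ne(0,1)$. After replacing $Z$ by $-Z$ if necessary, we have $a+b\ge1$, and hence $a>0$.

Let each worker vote $+1$ with probability $\eta$ if $Z=1$, and never if $Z=-1$. Put $q=\Pr(Z=1)>0$. Write the mutual information of two votes as $\sum\big(P\log(P/Q)-P+Q\big)$, where $P$ is their joint law and $Q$ is the product of its marginals. The outcome $(+1,+1)$ has $P=q\eta^2$ and $Q=q^2\eta^2$. Every other outcome has $P-Q=O(\eta^2)$ and $Q=\Omega(\eta)$, so it contributes $O(\eta^3)$. Therefore
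$$\lim_{\eta\to0}\eta^{-2}I(X_1;X_2)=f(q):=q^2-q-q\log q.$$

The inequality $\log(b/a)>2(b-a)/(a+b)$ gives
$$\begin{aligned}
f(a)-f(b)-f'(b)(a-b)&=(b-a)^2-\Big(b-a-a\log\frac ba\Big)\\
&>(b-a)^2\Big(1-\frac1{a+b}\Big)\ge0.
\end{aligned}$$
As in (13), some prior makes (3) fail for all small $\eta$.

**Part (ii).** Let $A$ consist of one vote with error rate $(1-\theta)/2$, where $0<\theta<1$. Let $v$ and $w$ have the parameter $h$ of Appendix A. The vote in $A$ moves the bias $x$ to $(x\pm\theta)/(1\pm\theta x)$ with probability $(1\pm\theta x)/2$. By (12),
$$\lim_{h\to0}\frac{4\,r(x)}{h^4(1-\theta^2)^2}=(1-x^2)^2\left(\frac1{(1+\theta x)^3}+\frac1{(1-\theta x)^3}\right).$$
As $\theta\to1$, the right side converges on $(-1,1)$ to the strictly convex function $8/(1-x^2)-6$. Put equal prior mass on two outcomes with distinct biases in $(-1,1)$. Choosing first $\theta$ close to $1$ and then $h$ small makes (3) fail. ∎

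## Appendix C. Proof of Corollary 1

Let $x=\mathbb EZ$, with $|x|<1$ since $Z$ takes both values. The stated range of priors is $x^2\le\frac13$.

The variance of $Z$ is $\langle\operatorname{sech}\rangle(x)$, so the mean squared error after $n$ votes is $e_n=\langle M^n\operatorname{sech}\rangle(x)$. By (5)–(8),
$$e_n-2e_{n+1}+e_{n+2}=\langle M^n(1-M)d\rangle(x)=-(1-x^2)^2\,r_n''(x).$$
Every pair of points in $[-1/\sqrt3,1/\sqrt3]$ satisfies (2). By the chord claim in Appendix A, $r_n$ is concave on this interval. Hence $e_n$ is convex when $x^2\le\frac13$.

Conversely, (7) and (9) give
$$\lim_{h\to0}h^{-4}\big((1-M)d\big)(u)=\tfrac12\big(\operatorname{sech}^3-(\operatorname{sech}^3)''\big)(u)=2(1-3x^2)\operatorname{sech}^3u.$$
If $x^2>\frac13$, convexity therefore fails at $n=0$ for small $h$.

For the Gaussian statement, let $h\to0$ with $nh^2\to t$. Given $Z$, the sum $h\sum_{j\le n}X_j$ converges in distribution to $tZ+\sqrt t\,\xi$. Since $\operatorname{sech}^2$ is bounded and continuous,
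$$e_n\to\mathbb E\operatorname{sech}^2\big(u+tZ+\sqrt t\,\xi\big)=\mathrm{mmse}(t).$$
Thus $\mathrm{mmse}$ is the pointwise limit of the convex piecewise linear functions through the points $(nh^2,e_n)$, and so it is convex. ∎

## Appendix D. Proof of Theorem 3

**Part (i).** By Theorem 1 and the argument following (1), IG is submodular. It is also monotone and vanishes on the empty set. For every such function, GREEDY attains a fraction $1-e^{-(1-\gamma)}$ of the optimum. Nushi et al. (2015) prove this general bound in the appendix proof of their Theorem 2, following Khuller, Moss, and Naor (1999) and Sviridenko (2004). That part of their argument does not use their Theorem 1.

**Part (ii).** Let $Y$ be uniform on $\{-1,+1\}$, let $\eta\to0$, and set $B=\lceil\eta^{-1/2}\rceil$. Consider two paths of unit cost.

- Path 1 has $\Pr(Z_1=1\mid Y=1)=\eta$ and $\Pr(Z_1=1\mid Y=-1)=0$. Its worker error rate is $\frac14$.
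- Path 2 has $Z_2=Y$. Its worker error rate is $(1-\eta)/2$.

A vote on path 1 equals $+1$ with probability $\frac14+\frac\eta2$ or $\frac14$, depending on $Y$. Its information gain is therefore $(\frac16+o(1))\eta^2$. By (1), votes on path 2 cannot increase this marginal gain.

After at most $B$ votes on path 2, the posterior bias of $Y$ is $O(\sqrt\eta)$ for every history. The next vote on path 2 then gains $(\frac12+o(1))\eta^2$, uniformly over these histories. For small $\eta$, GREEDY thus spends its whole budget on path 2 and gains $O(\eta^{3/2})$.

Now spend the budget on path 1 instead. By Hoeffding's inequality, the majority vote recovers $Z_1$ with error probability at most $e^{-B/8}$. Fano's inequality gives $H(Z_1\mid\text{votes})=o(\eta)$. This plan gains at least
$$I(Y;Z_1)-H(Z_1\mid\text{votes})=\Big(\frac{\log2}{2}+o(1)\Big)\eta.$$
The approximation ratio of GREEDY is therefore $O(\sqrt\eta)$, which tends to zero. ∎
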